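# When Does Test Asset Selection Help?

Claude

*Autonomous unpublished manuscript*

## Abstract

Giglio, Xiu and Zhang showed that selecting test assets permits consistent estimation of risk premia under weak latent factors, provided that all factors are strong within some subset of assets. We determine how far this premise can be relaxed and what selection is worth. Suppose that $N$ assets are observed for $T$ periods, and that an unknown set of $s$ assets gives each of $p$ factors strength at least $\lambda$. In the Gaussian model, the minimax error changes regime within a constant factor of
$$\lambda^*=\frac sT\log\Big(1+\frac{\sqrt{NT}}s\Big).$$
Above this threshold, the error is of order $T^{-1/2}+\lambda^{-1}$, as if the set were known. Below it, selection does not help: an estimator that selects nothing is optimal, exactly in order when its error is at most $1/\log T$, and within a factor $\log T$ always. For dependent data, we also obtain the central limit theorem of supervised PCA without its separation and rank conditions.

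**Key words:** risk premium, weak factors, test assets, supervised PCA, minimax rate, phase transition

## 1 Introduction

The risk premium of a nontradable factor has to be inferred from the assets exposed to it. When those assets are a small part of a large universe, principal component analysis (PCA) can miss the relevant risks. Discarding uninformative assets is a natural remedy, but they must first be identified from the same noisy returns.

Giglio, Xiu and Zhang (2021, 2025), henceforth GXZ, develop this remedy into supervised PCA (SPCA). We use the numbering of their 2021 version. Their Theorem 1 proves consistency when all factors are strong within $N_0$ assets, $\log(NT)(N_0^{-1}+T^{-1})\to0$, and certain population singular values and screening scores are separated. Their Theorem 2 adds asymptotic normality if $N_0/\sqrt T\to\infty$ and the observed factors load on every latent factor. These results do not cover small exposures, and they do not say what other methods could achieve.

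We let the size $s$ of the informative subset and its strength $\lambda$ vary separately. The GXZ setting is the case $\lambda\asymp s$. Our main result, Theorem 1, identifies two regimes. If $\lambda$ exceeds a constant multiple of $\lambda^*$, the minimax error is of order $T^{-1/2}+\lambda^{-1}$. If $\lambda$ is below a constant fraction of $\lambda^*$, it is of order
$$\Psi=\min\Big\{1,\ \frac1\lambda+\frac1{\sqrt T}\Big(1+\frac N{T\lambda^2}\Big)^p\Big\},$$
with a possible logarithmic discrepancy only when $\Psi>1/\log T$. The second rate does not involve $s$. A constant-factor change in strength can therefore move the problem from root-$T$ estimation to the absence of any uniformly consistent estimator.

Reaching $\lambda^*$ does not require finding the informative assets. It is enough to shrink the universe to about $T\lambda^2$ assets while retaining a fixed share of the strength, after which iterated ridge regression removes the remaining noise. For the converse, we build a chain of factors with sparse loadings, in which the observed factor sits at one end and the unknown parameter at the other.

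Theorem 2 returns to non-Gaussian, dependent data. Letting the assets supervise their own selection gives the GXZ limit distribution with neither separation nor a rank condition. It applies to a single observed factor, including a useless one.

This paper extends the work of Giglio and Xiu (2021) and GXZ on omitted factors. Anatolyev and Mikusheva (2022) treat weak observed factors by sample splitting. Bai and Ng (2023), Fan et al. (2024) and Liao et al. (2026) study PCA under weak factors, and Zhu (2019) gives minimax bounds for entries of the common component. These papers do not determine the minimax value of selecting assets.

Several ingredients come from elsewhere. Kong and Valiant (2018) estimate explained variance from spectral moments when the regression itself cannot be learned. Algorithm 1 combines this idea with the moment fitting of Wu and Yang (2020) and with negative ridge penalties (Kobak et al., 2020). Algorithm 2 uses maximum-volume bases (Awerbuch and Kleinberg, 2008) and repeated peeling (Agarwal et al., 2008). The form of $\lambda^*$ recalls sparse detection rates (Collier et al., 2017). Algorithm 3 modifies SPCA using sparse eigenvalue search (Berthet and Rigollet, 2013), pivoting (Businger and Golub, 1965), held-out portfolio weights (Fan and Liao, 2022) and cross-fitting (Chernozhukov et al., 2018).

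Section 2 presents the model, the estimators and the results, and Section 3 concludes. The appendices contain the assumptions for dependent data and all proofs.

## 2 Methodology

### 2.1 Notation

We write $A_{[I]}$ for the rows of $A$ indexed by $I$, and $\lambda_j(A)$ and $\sigma_j(A)$ for its $j$th largest eigenvalue and singular value. The operator, Frobenius and entrywise maximum norms are $\|A\|$, $\|A\|_{\rm F}$ and $\|A\|_{\rm MAX}$. Tensors carry the Euclidean norm of their entries. The vector $\iota$ consists of ones, and $e_1$ is the first coordinate vector.

Constants $K,c>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $p$. The exception is Section 2.6 with its assumptions and proof, where they may depend on the sequence of models. We write $\lesssim_p$ for $O_p$. Symbols introduced in a proof are local to it.

### 2.2 Model Setup

For $t=1,\dots,T$, excess returns $r_t\in\mathbb R^N$ and observed factors $g_t$ follow
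$$r_t=\beta(\gamma+v_t)+u_t,\qquad g_t=\xi+\eta v_t+z_t,\tag{1}$$
where $v_t\in\mathbb R^p$ is latent and normalized to have covariance $\mathbb I_p$. The target is $\gamma_g=\eta\gamma$. Our only restriction on the loadings is that, for some $\lambda\ge1$,
$$\lambda_p\big(\beta_{[I_0]}^\top\beta_{[I_0]}\big)\ge\lambda\quad\text{for some unknown }I_0\text{ with }|I_0|=s.\tag{2}$$
Pervasive factors may thus coexist with weak ones, and exposures may be highly correlated.

Let $\mathcal P(s,\lambda)$ contain the models (1)–(2) in which $g_t$ is scalar, the processes $v_t,u_t,z_t$ are mutually independent and i.i.d. centered Gaussian, and
$$\|\gamma\|\le1,\quad\|\eta\|\le1,\quad\|\Sigma_u\|\le1,\quad{\rm Var}(z_t)\le1.$$
The idiosyncratic covariance $\Sigma_u$ is unknown and need not be diagonal. The minimax error is
$$\mathcal R=\inf_{\widehat\gamma_g}\ \sup_{\mathcal P(s,\lambda)}{\rm E}|\widehat\gamma_g-\gamma_g|.$$

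Two ratios govern the problem:
$$a=\frac{T\lambda}s,\qquad\kappa=\frac{\sqrt{N/T}}\lambda.$$
The first is the signal-to-noise ratio per informative asset. The second compares $\lambda$ with the spectral threshold of Baik et al. (2005). Since $a\kappa=\sqrt{NT}/s$ and $e^{y/2}\le(e^y-1)/y\le e^y$ for $y>0$, every $K_0\ge1$ satisfies
$$\lambda\ge K_0\lambda^*\ \Rightarrow\ \kappa\le e^{a/K_0},\qquad\lambda\le\lambda^*/K_0\ \Rightarrow\ \kappa\ge e^{K_0a/2}.\tag{3}$$

In the Gaussian model, orthonormal contrasts turn $m$ dates into $m-1$ independent copies of $(\beta v_t+u_t,\eta v_t+z_t)$, independent of the sample mean. We call these the centered observations.

### 2.3 Estimation without Selection

A ridge mimicking portfolio shrinks the contribution of the $i$th factor by an unknown amount $h_i$. Mimicking that portfolio again, on fresh data, gives shrinkage $h_i^2$. After $2p$ rounds we can extrapolate back to the zeroth power.

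**Algorithm 1 (Iterated Ridge).** Inputs: the data, $p$ and $\lambda$.

- S1. Form disjoint blocks $(R_k,G_k)$, $k=0,\dots,2p$, each of $n=\lfloor(T-1)/(2p+1)\rfloor$ centered observations. Set
$$\ell=64\big(\lambda+\sqrt{N/n}\big),\quad\mu=n\ell-\lambda_{\min}(R_0^\top R_0),\quad Q_k=(R_k^\top R_k+\mu\mathbb I_n)^{-1},$$
using a pseudoinverse if necessary. The penalty $\mu$ may be negative.
- S2. Set $w_1=R_1Q_1G_1^\top$ and $w_k=R_kQ_kR_k^\top w_{k-1}$ for $k\ge2$. Let $\widehat m_k=w_k^\top\bar r$.
- S3. With $h_*=\lambda/(3\ell)$, choose $(\widehat\omega,\widehat h)\in[-1,1]^p\times[h_*,1]^p$ to minimize $\sum_{k=1}^{2p}h_*^{-k}\big|\widehat m_k-\sum_i\widehat\omega_i\widehat h_i^k\big|$.

Output: $\widehat\gamma_g=\sum_i\widehat\omega_i$.

**Proposition 1.** *If $T\ge K$, Algorithm 1 satisfies ${\rm E}|\widehat\gamma_g-\gamma_g|\lesssim\Psi$ uniformly over $\mathcal P(N,\lambda)$, and hence over every $\mathcal P(s,\lambda)$.*

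This estimator is unchanged by orthogonal transformations of the assets, so it makes no use of $I_0$.

### 2.4 Test Asset Selection

By Proposition 1, a universe of $T\lambda^2$ assets is small enough to give the rate $T^{-1/2}+\lambda^{-1}$. To find one, we try a finite list of guesses for the factor path, screen on each guess, and validate on new data.

**Algorithm 2 (Selection by Peeling).** Inputs: independent blocks $R_1,R_2$ of $n$ centered returns, $p$, and an integer $L$.

- S1. Fix a $1/4$-net $\mathcal Y$, in operator norm, of the $n\times p$ matrices with orthonormal columns, with $|\mathcal Y|\le9^{np}$.
- S2. For each $Y\in\mathcal Y$, apply the following operation $L$ times to the rows of $R_1Y$: if the remaining rows have rank $q$, remove $q$ of them that span the largest $q$-dimensional volume. Let $J(Y)$ index the removed rows.
- S3. Among the sets $J=J(Y)$, choose one maximizing $\lambda_p(R_{2[J]}^\top R_{2[J]})-\lambda_{\min}(R_{2[J]}^\top R_{2[J]})$.

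Output: the chosen set $\widehat I$.

**Proposition 2.** *There are constants $K_0,K',c_0,c_1$ with the following property. If $\min\{T,\lambda,a\}\ge K'$ and $\lambda\ge K_0\lambda^*$, then Algorithm 2 with $n=\lfloor T/3\rfloor-1$ and $L=\lfloor c_0n\lambda^2\rfloor$ satisfies*
$$|\widehat I|\le T\lambda^2,\qquad\lambda_p\big(\beta_{[\widehat I]}^\top\beta_{[\widehat I]}\big)\ge c_1\lambda$$
*with probability at least $1-K/T$, uniformly over $\mathcal P(s,\lambda)$.*

### 2.5 The Value of Selection

The next result applies to all estimators, whatever their computational cost.

**Proposition 3.** *Let $T,s\ge K$ and $s\le N\le e^T$, and let $K_0$ be a sufficiently large constant.*

*(i) $\mathcal R\gtrsim T^{-1/2}+\lambda^{-1}$, even if $I_0$ is known.*

*(ii) If $\lambda\le\lambda^*/K_0$, then $\mathcal R\gtrsim\min\{(1+a)^{-1},T^{-1/2}\kappa^{2p}\}$. If also $\kappa^2\ge T$, then $\mathcal R\gtrsim1$.*

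Together, the three propositions give the main theorem.

**Theorem 1.** *There are constants $K,K_0$, depending only on $p$, such that the following holds for all $T,s\ge K$, $s\le N\le e^T$ and $\lambda\ge1$.*

*(a) If $\lambda\ge K_0\lambda^*$, then $\mathcal R\asymp T^{-1/2}+\lambda^{-1}$.*

*(b) If $\lambda\le\lambda^*/K_0$, then*
$$\min\{\Psi,1/\log T\}\lesssim\mathcal R\lesssim\Psi.$$
*In this case $\mathcal R\asymp\Psi$ whenever $\Psi\le1/\log T$, or $T\lambda\le s$, or $N\ge T^2\lambda^2$.*

In the GXZ setting, $\lambda\asymp s=N_0$ and $\log N=o(T)$. Part (a) applies and gives the optimal rate $T^{-1/2}+N_0^{-1}$. It continues to apply when exposures are as small as a constant multiple of $\sqrt{\log(1+\sqrt{NT}/s)/T}$.

For an example of the transition, take $p=1$ and $s=T^2$. With $N=T^{13/4}$, the threshold is $\lambda^*\asymp T\log T$. The minimax error is of order $T^{-1/2}$ at $K_0\lambda^*$, and of order $T^{-1/4}/\log^2T$ at $\lambda^*/K_0$. With $N=T^5$, it rises from $T^{-1/2}$ to a constant. Neither example is covered by the GXZ strong-subset assumption or by the PCA condition $N/(T\lambda)\to0$.

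### 2.6 Asymptotic Inference on Risk Premia

We now drop Gaussianity and serial independence, and allow $g_t$ to have any fixed dimension. Let $\mathcal T_1$ and $\mathcal T_2$ be the first and last $n$ dates, where $2n\le T$ and $2n/T\to1$.

GXZ need $\lambda_{\min}(\eta^\top\eta)\gtrsim1$ because screening on $g_t$ can miss a factor that is only faintly related to it. We instead try each asset as the screening target.

**Algorithm 3 (Self-Supervised PCA).** Inputs: the data, $s$, and a threshold $\varrho$.

- S1. Let $R_{(1)}$ be the uncentered return matrix on $\mathcal T_1$. For $k=1,2,\dots$:
  - a. Form candidate sets. The *screening rule* takes, for each column of $R_{(k)}R_{(k)}^\top$, the indices of its $s$ largest absolute entries. The *exhaustive rule* takes all sets of size $s$.
  - b. Choose the candidate $I$ maximizing $\|(R_{(k)})_{[I]}\|$, and call the maximum $l_k$. If $l_k<\varrho\sqrt n$, stop with $\widehat p=k-1$.
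  - c. Let $w_k$ and $o_k$ be leading left and right singular vectors of this submatrix, with $w_k$ padded by zeros. Set $R_{(k+1)}=R_{(k)}(\mathbb I_n-o_ko_k^\top)$.
- S2. With $W=(w_1,\dots,w_{\widehat p})$ and $x_t=W^\top r_t$, compute $S_{gx}S_{xx}^{-1}\bar x$ on $\mathcal T_2$, where $S$ denotes sample covariance.
- S3. Repeat with the blocks exchanged.

Output: the average $\widehat\gamma_g$ of the two estimates.

**Theorem 2.** *Suppose that (1), (2) and Assumptions A.1–A.3 hold, that $T\to\infty$, and that*
$$1+s\log(eN/s)/T=o(\varrho^2),\qquad\varrho^2=o(\lambda).$$
*Use the exhaustive rule. Alternatively, if $\|\beta\|_{\rm MAX}\lesssim1$, $\lambda\asymp s$ and $\log N\lesssim T$, use the screening rule. Then ${\rm P}(\widehat p=p)\to1$ on each block, and*
$$\widehat\gamma_g-\gamma_g=\frac1{2n}\sum_{t\in\mathcal T_1\cup\mathcal T_2}(\eta v_t+z_tv_t^\top\gamma)+O_p(\lambda^{-1}+T^{-1}).$$
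*If also $\lambda/\sqrt T\to\infty$ and Assumption A.4 holds, then $\sqrt T(\widehat\gamma_g-\gamma_g)\xrightarrow{d}\mathcal N(0,\Phi)$.*

The influence function, and hence $\Phi$, is the one in GXZ. Under their loading assumption and $\log N=o(T)$, the screening rule applies with $s=N_0$ and runs in polynomial time. No separation or rank condition is needed.

The condition $\lambda/\sqrt T\to\infty$ cannot be weakened. The proof of Proposition 3(i) gives two observationally equivalent models whose premia differ by $1/(2\lambda+1)$.

## 3 Conclusions

Above a constant multiple of $\lambda^*$, ignorance of the informative assets costs nothing in rate. Below a constant fraction of it, their concentration in a small set offers at most a logarithmic gain.

We have not determined the sharp constant in the threshold, or the exact order in part (b) of Theorem 1 when none of its three side conditions holds. Theorem 1 is Gaussian and treats $p$, $s$ and $\lambda$ as known. Algorithm 2 takes time exponential in $T$, so it establishes statistical feasibility only.

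## A Model Assumptions

These assumptions are used only in Theorem 2. On either block, $V$, $U$ and $Z$ collect $v_t$, $u_t$ and $z_t$ as columns.

**Assumption A.1.** *$\|\gamma\|+\|\eta\|\lesssim1$. On each block, $\bar v$, $\bar z$, $n^{-1}VV^\top-\mathbb I_p$ and $n^{-1}ZV^\top$ are $O_p(T^{-1/2})$.*

**Assumption A.2.** *On each block:*

*(i) $\max_{|I|=m}\|U_{[I]}\|\lesssim_p\sqrt{T+m\log(eN/m)}$ for $m\in\{1,s\}$;*

*(ii) $\|w^\top U\|+\|w^\top U(\iota,V^\top,Z^\top)\|\lesssim_p\sqrt T$, with tightness uniform over nonrandom unit vectors $w$.*

**Assumption A.3.** *The total variation distance between the joint law of the two blocks of $(v_t,u_t,z_t)$ and the product of their laws tends to zero.*

**Assumption A.4.** *$(2n)^{-1/2}\sum_{t\in\mathcal T_1\cup\mathcal T_2}(\eta v_t+z_tv_t^\top\gamma)\xrightarrow{d}\mathcal N(0,\Phi)$.*

Assumptions A.1 and A.4 parallel those of GXZ. Assumption A.2 holds when ${\rm vec}(U)$ is centered, uniformly sub-Gaussian and independent of $(V,Z)$, and $z_t$ has bounded variance. Assumption A.3 holds under uniform absolute regularity if $T-2n\to\infty$. These two assumptions are not implied by the high-level conditions of GXZ.

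## B Mathematical Proofs

We use three standard Gaussian facts (Nourdin and Peccati, 2012).

- The Poincaré inequality states that ${\rm Var}f\le{\rm E}\|\nabla f\|^2$ under the standard Gaussian law.
- Hypercontractivity gives $\|f\|_{L^q}\le(q-1)\|f\|_{L^2}$ for $q\ge2$ and polynomials $f$ of degree at most two.
- The symmetric Hermite tensors $H_k$, defined by $e^{u^\top y-\|u\|^2/2}=\sum_k\langle u^{\otimes k},H_k(y)\rangle/k!$, satisfy $\|\langle\Theta,H_k\rangle\|_{L^2}\le\sqrt{k!}\,\|\Theta\|$.

### B.1 Proof of Proposition 1

*Step 1: Reduction.* Rotate the assets so that ${\rm Cov}(r_t)=\Sigma={\rm diag}(\sigma_1\ge\dots\ge\sigma_N)$. By Weyl's inequality, $\sigma_p\ge\lambda$ and $\sigma_i\le1$ for $i>p$. Append a coordinate with $\sigma_{N+1}=0$.

Let $\Gamma$ have rows $\beta_{[i]}/\sqrt{\sigma_i}$, taken as zero when $\sigma_i=0$. A centered observation can be written as $(\Sigma^{1/2}x,\alpha^\top x)$ with $x$ standard Gaussian, $\|\alpha\|^2\le2$, and $\alpha_i=(\Gamma\eta^\top)_i$ for $i\le N$. Also $\bar r=\Sigma^{1/2}(\rho+T^{-1/2}\zeta)$, where $\rho=\Gamma\gamma$ and $\zeta$ is an independent standard Gaussian vector.

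We have $\Gamma^\top\Gamma\preceq\mathbb I_p$. The top $p\times p$ block $\Gamma_1$ satisfies $\Gamma_1\Gamma_1^\top\succeq(1-1/\lambda)\mathbb I_p$, because $\|\Sigma_u\|\le1$. As $\Gamma_1$ is square, the same holds for $\Gamma_1^\top\Gamma_1$. Thus $\omega_i=\alpha_i\rho_i\in[-1,1]$ satisfies
$$\Big|\gamma_g-\sum_{i\le p}\omega_i\Big|\le\lambda^{-1},\qquad\sum_{i>p}|\omega_i|\le\lambda^{-1}.\tag{B.1}$$
Writing $R_k=\Sigma^{1/2}X_k$ and $B_k=\Sigma X_kQ_kX_k^\top$, we obtain
$$\widehat m_k=(\rho+T^{-1/2}\zeta)^\top B_k\cdots B_1\alpha.\tag{B.2}$$

*Step 2: Truncation.* Consider one block $X$, with rows $x_i^\top$ and first $p$ rows $Y$. Put
$$\Lambda={\rm diag}(\sigma_1,\dots,\sigma_p),\qquad E=\sum_{i>p}\sigma_ix_ix_i^\top,\qquad\tau=\sum_{i>p}\sigma_i.$$
By Lemma 1 with $x=4n$ and Chebyshev's inequality, the event
$$\mathcal E=\{\|E-\tau\mathbb I\|\le n\ell/4,\ YY^\top\succeq(n/2)\mathbb I\}$$
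has probability at least $1-K/n$.

On this event for block 0, interlacing gives $|\lambda_{\min}(R_0^\top R_0)-\tau|\le n\ell/4$. Condition on such a block 0. In each other block, $E+\mu\mathbb I$ then has spectrum in $[n\ell/2,3n\ell/2]$ on $\mathcal E$, so $0\prec Q\preceq2\mathbb I/(n\ell)$.

Replace each $B_k$ in (B.2) by zero outside its event $\mathcal E$. Since $|\widehat\gamma_g|\le p$, the conditioning and this replacement change the risk by $O(1/T)$.

*Step 3: Entries of one matrix $B$.* Choose a smooth $\phi$ equal to $1/(x+\mu)$ when $x+\mu\in[n\ell/2,3n\ell/2]$, with $1/(2n\ell)\le\phi\le3/(n\ell)$ and $|\phi'|\lesssim(n\ell)^{-2}$. Set $S=\phi(E)$, $C=YSY^\top$ and $\bar c={\rm E}\,{\rm tr}S$. The Poincaré inequality gives
$${\rm Var}({\rm tr}S)\le\sum_{i>p}{\rm E}\|2\sigma_i\phi'(E)x_i\|^2\lesssim\frac N{n^3\ell^4}\le\frac1{n^2\ell^2}.$$
As $Y$ is independent of $S$, it follows that
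$${\rm E}\|C-\bar c\,\mathbb I\|^2\lesssim{\rm E}\|S\|_{\rm F}^2+{\rm Var}({\rm tr}S)\lesssim(n\ell^2)^{-1}.$$

On $\mathcal E$, we have $C\succeq\mathbb I/(3\ell)$ and $\Lambda YQ=(\Lambda^{-1}+C)^{-1}YS$. Let $H$ be diagonal with entries $h_i=\sigma_i\bar c/(1+\sigma_i\bar c)\in[h_*,1]$, $i\le p$. On $\mathcal E$, the upper left block of $B$ differs from $H$ by
$$(\Lambda^{-1}+C)^{-1}(C-\bar c\,\mathbb I)(\mathbb I-H).$$
For $j>p$, the first $p$ entries of column $j$ have norm at most $3\ell\|YSx_j\|$. Therefore
$${\rm E}(B_{ij}-h_i1_{\{i=j\}})^2\lesssim1/n\qquad(i\le p).\tag{B.3}$$

Now let $i>p$. For every $j$, $|B_{ij}|\le2\|x_i\|\|x_j\|/(n\ell)$. For $j\ne i$, the event $\|x_i\|^2>2n$ therefore contributes $O(1/(n\ell^2))$ to ${\rm E}B_{ij}^2$, because ${\rm E}[\chi_n^21_{\{\chi_n^2>2n\}}]\le4$.

On the rest of $\mathcal E$, the matrix $A_i=R^\top R+\mu\mathbb I-\sigma_ix_ix_i^\top$ satisfies $A_i\succeq(n\ell/4)\mathbb I$. The Sherman–Morrison formula gives
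$$|B_{ij}|\le|x_i^\top A_i^{-1}x_j|\,1_{\{A_i\succeq(n\ell/4)\mathbb I\}}.$$
Since $x_i$ is independent of $(A_i,x_j)$, we conclude that
$${\rm E}B_{ii}^2\lesssim\ell^{-2},\qquad{\rm E}B_{ij}^2\lesssim(n\ell^2)^{-1}\qquad(i>p,\ j\ne i).\tag{B.4}$$

*Step 4: Products.* Write $B=D+O$, its diagonal and off-diagonal parts. Changing signs of rows of $X$ preserves its law, $Q$ and $\mathcal E$. Hence, for $i\ne j$, ${\rm E}B_{ij}B_{kl}=0$ unless $\{i,j\}=\{k,l\}$. For fixed unit vectors $y,y'$, (B.3), (B.4) and $N\le n\ell^2$ imply
$${\rm E}\|By\|^2+{\rm E}\|Dy\|^2\lesssim1,\qquad{\rm E}(y'^\top Oy)^2\lesssim1/n.$$
Use independence across blocks in the identity
$$B_k\cdots B_1-D_k\cdots D_1=\sum_{j=1}^kD_k\cdots D_{j+1}O_jB_{j-1}\cdots B_1.$$
It shows that $\widehat m_k-\rho^\top D_k\cdots D_1\alpha$ has $L^2$ norm $O(T^{-1/2})$. Applying (B.1), (B.3) and (B.4) to the diagonal product yields
$${\rm E}\Big|\widehat m_k-\sum_{i\le p}\omega_ih_i^k\Big|\lesssim T^{-1/2}+\lambda^{-1}\ell^{-k}.\tag{B.5}$$

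*Step 5: Extrapolation.* The polynomial
$$\prod_{i\le p}(1-x/h_i)(1-x/\widehat h_i)=1+\sum_{k=1}^{2p}\pi_kx^k$$
vanishes at all $h_i$ and $\widehat h_i$, and $|\pi_k|\le4^ph_*^{-k}$. Thus
$$\Big|\sum_{i\le p}(\widehat\omega_i-\omega_i)\Big|\le4^p\sum_{k=1}^{2p}h_*^{-k}\Big|\sum_{i\le p}(\widehat\omega_i\widehat h_i^k-\omega_ih_i^k)\Big|.$$
The sum over $k$ is at most twice the objective of S3 evaluated at $(\omega,h)$. By (B.5), its expectation is $\lesssim T^{-1/2}(\ell/\lambda)^{2p}+\lambda^{-1}$. Now use (B.1), $\ell/\lambda\asymp1+\kappa$ and $|\widehat\gamma_g|\le p$. ∎

### B.2 Proof of Proposition 2

Write $\lambda_J=\lambda_p(\beta_{[J]}^\top\beta_{[J]})$. We choose $c_0\le1/p$ first, as required in Step 2, and then take $K_0$ and $K'$ large. Every candidate has at most $pL\le T\lambda^2$ elements. Also $L\ge s$, since $T\lambda^2\ge as$.

*Step 1: One candidate is strong.* Write $R_1=\beta V+U$. With probability $1-K/T$, the singular values of $V$ lie in $[0.9\sqrt n,1.1\sqrt n]$. Let $Y\in\mathcal Y$ approximate its right singular vectors. The singular values of $VY$ then lie in $[\sqrt n/2,1.1\sqrt n]$.

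Put $B=\beta VY$ and $E=UY$. As $Y$ depends only on $V$, the columns of $E$ are independent $\mathcal N(0,\Sigma_u)$ vectors. Define
$$t=\frac{\sqrt{n\lambda/s}}{16p},\qquad f^2=\sum_i(\|E_{[i]}\|-t/2)_+^2.$$
Since $t^2\asymp a$, (3) gives, for large $K_0$,
$${\rm E}f^2\lesssim Ne^{-t^2/16}\le T\lambda^2e^{2a/K_0-t^2/16}\le T\lambda^2.$$
For large $K'$, we thus have ${\rm E}f^2\le Lt^2/32$ and ${\rm E}\|E_{[I_0]}\|_{\rm F}^2\le ps\le n\lambda/256$.

Both $f$ and $\|E_{[I_0]}\|_{\rm F}$ are 1-Lipschitz functions of a standard Gaussian matrix, so their variances are at most one. With probability $1-K/T$, therefore, $f^2\le Lt^2/8$ and $\|E_{[I_0]}\|_{\rm F}\le\sqrt{n\lambda}/8$. In particular, at most $L/2$ rows of $E$ have norm above $t$.

Let $J=J(Y)$, fix a unit vector $e\in\mathbb R^p$, and distinguish two cases.

- Suppose $|(B+E)_{[i]}e|\le2pt$ for all $i\notin J$. Then $\|B_{[I_0\setminus J]}e\|\le\sqrt{n\lambda}/4$, whereas $\|B_{[I_0]}e\|\ge\sqrt{n\lambda}/2$. Hence $\|B_{[J]}e\|\ge\sqrt{n\lambda}/4$.
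- Suppose some row outside $J$ violates this bound. By Cramer's rule and maximality of volume, that row is a combination of the rows removed in any one round, with coefficients in $[-1,1]$. Each round thus removes a row with $|(B+E)_{[i]}e|>2t$. At least $L/2$ of these have $|B_{[i]}e|>t$, so $\|B_{[J]}e\|^2\ge st^2/2$.

In both cases $\|B_{[J]}e\|^2\ge n\lambda/(512p^2)$. It follows that $\lambda_J\ge\lambda/(1024p^2)$.

*Step 2: Validation.* Condition on $R_1$. For any candidate $J$, diagonalizing the return covariance gives
$$R_{2[J]}^\top R_{2[J]}=\sum_i\sigma_ix_ix_i^\top.$$
Here the $x_i$ are independent standard Gaussian vectors, $\lambda_J\le\sigma_p\le\lambda_J+1$, and $\sigma_i\le1$ for $i>p$. We pad with zero weights if necessary.

Apply Lemma 1, with $x=3(p+1)n$, to $\sum_{i>p}\sigma_ix_ix_i^\top$ and to $\sum_{i\le p}x_ix_i^\top$. A union bound over candidates and Weyl's inequality show that, with probability $1-4e^{-n}$, every score in S3 is at most
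$$Kn\lambda_J+K(\sqrt{Ln}+n).$$
With probability $1-K/T$, the score of the candidate from Step 1 is also at least $n\lambda/(2048p^2)-K(\sqrt{Ln}+n)$. Since $\sqrt{Ln}\le\sqrt{c_0}\,n\lambda$, small $c_0$ and large $K'$ give $\lambda_{\widehat I}\ge c_1\lambda$. ∎

### B.3 Proof of Proposition 3

**Part (i).** Fix $\beta$ supported on $I_0$ with $\beta^\top\beta=\lambda\mathbb I_p$. Take $\eta=e_1^\top$, $\xi=\eta\gamma$ and $\gamma\in\{0,T^{-1/2}e_1\}$. The data are a fixed function of $(\gamma+v_t,u_t,z_t)_{t\le T}$. The Kullback–Leibler divergence is thus at most $1/2$, and the two-point method gives $\mathcal R\gtrsim T^{-1/2}$.

Next take $\gamma=\eta^\top=e_1$, $\Sigma_u=\mathbb I/2+\beta\beta^\top/(2\lambda)$ and ${\rm Var}(z_t)=1/2$. With $h^2=1+1/(2\lambda)$, the parameters
$$h\beta,\quad\gamma/h,\quad\eta/h,\quad\Sigma_u=\mathbb I/2,\quad{\rm Var}(z_t)=3/2-h^{-2}$$
give the same Gaussian law. Both models lie in $\mathcal P(s,\lambda)$, and their premia differ by $1/(2\lambda+1)$.

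**Part (ii).** *Step 1: A family of priors.* Fix $\delta\in(0,1]$ and let $\tau\in[1,2]$. Draw the observed path $g\sim\mathcal N(\iota,\mathbb I_T)$ and independent vectors $x_1,\dots,x_p\sim\mathcal N(0,\mathbb I_T)$. Put $x_0=\delta g$ and $X=(x_0,\dots,x_p)$. Let the $p\times T$ factor matrix $F$ have rows $f_j^\top$, where
$$f_j=x_{j-1}+x_j\quad(j<p),\qquad f_p=x_{p-1}+\tau x_p.$$

The covariance $\Omega$ of a column of $F$ has eigenvalues of order one. The column's mean and its covariance with $g_t$ both equal $\delta e_1$. After normalization, $\gamma=\eta^\top=\delta\Omega^{-1/2}e_1$, so $\gamma_g$ is the population $R^2$ of $g_t$ on the factors. The map from $(g_t,x_{1t},\dots,x_{pt})$ to the factors has kernel spanned by $(\delta^{-1},-1,1,\dots,\pm\tau^{-1})$. Hence
$$\gamma_g(\tau)=1-\frac1{1+\delta^2(p-1+\tau^{-2})},\qquad-\gamma_g'(\tau)\asymp\delta^2.\tag{B.6}$$

Let $\epsilon=s/(2N)$. Independently, let each row of the $N\times p$ matrix $\Xi$ be zero with probability $1-\epsilon$, and uniform on the unit sphere otherwise. Returns are
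$$R=b\,\Xi F+U,\qquad b^2=K_1\lambda/s,$$
with $U$ standard Gaussian. By Chebyshev's inequality, with probability $1-K/s$ there are at most $s$ nonzero rows and $\Xi^\top\Xi\succeq s\mathbb I/(4p)$. For a suitable $K_1$, the model with $\beta=b\,\Xi\Omega^{1/2}$ then lies in $\mathcal P(s,\lambda)$. Note that
$$\sqrt N\epsilon b^2\asymp(\kappa\sqrt T)^{-1},\qquad b^2=K_1a/T.\tag{B.7}$$

Write $M=F^\top F=\sum_{i,j=0}^pJ_{ij}x_ix_j^\top$. The matrix $J$ is symmetric, bounded and tridiagonal. By (3) and $N\le e^T$, we have $a\le T/K_0$, so $b^2$ is as small as we wish. The chi-square moment generating function then gives
$${\rm E}\big[\|X\|_{\rm F}^qe^{hb^2{\rm tr}M}\big]\lesssim T^{q/2}e^{Ka}\tag{B.8}$$
for the finitely many $q,h$, depending only on $p$, used below.

*Step 2: Derivatives of the likelihood.* Given $X$, the rows of $R$ are i.i.d. Relative to $\mathcal N(0,\mathbb I_T)$, their density is
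$$q_M(y)=1-\epsilon+\epsilon\,{\rm E}_\zeta\exp\big(b\zeta^\top Fy-b^2\|F^\top\zeta\|^2/2\big),$$
with $\zeta$ uniform on the unit sphere. Odd moments of $\zeta$ vanish, and ${\rm E}(\zeta^\top u)^{2k}=\alpha_k\|u\|^{2k}$ with $0<\alpha_k\le1$. Therefore
$$q_M=1+\epsilon\sum_{k\ge1}\frac{b^{2k}}{k!}\mathcal A_k(M^{\otimes k}),\qquad\mathcal A_k(\Theta)=\frac{\alpha_kk!}{(2k)!}\langle\Theta,H_{2k}\rangle.$$

Each $\mathcal A_k$ is a contraction into $\mathcal H$, the mean-zero subspace of $L^2(\mathcal N(0,\mathbb I_T))$. The series defines a smooth function of an arbitrary $T\times T$ matrix $M$, depending only on its symmetric part. Its derivatives in $M$, applied to a tensor $\Theta$, are
$$\partial^mq_M[\Theta]=\epsilon b^{2m}\sum_{j\ge0}\frac{b^{2j}}{j!}\mathcal A_{m+j}(\Theta\otimes M^{\otimes j}).\tag{B.9}$$
At $M=F^\top F$, this operator has norm at most $\epsilon b^{2m}e^{b^2{\rm tr}M}$.

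For $\phi\in\mathcal H^{\otimes m}$, define
$$\mathcal U_m(\phi)=\sum_{i_1,\dots,i_m\ {\rm distinct}}\phi(R_{[i_1]},\dots,R_{[i_m]})\prod_{i\notin\{i_1,\dots,i_m\}}q_M(R_{[i]}),$$
and let $Q_M=\prod_iq_M(R_{[i]})$. All integrals over $R$ are against the standard Gaussian law.

Terms with different index sets are orthogonal for the weight $1/Q_M$, as is seen by integrating a row that belongs to only one set. Since $q_M\ge1/2$, the Cauchy–Schwarz inequality gives
$$\int|\mathcal U_m(\phi)|\le\Big(\int\frac{\mathcal U_m(\phi)^2}{Q_M}\Big)^{1/2}\le m!(2N)^{m/2}\|\phi\|.\tag{B.10}$$

By the product rule, $\partial^kQ_M[\Theta]$ is a sum over partitions of $\{1,\dots,k\}$. A partition with $m$ blocks contributes $\mathcal U_m$ of a tensor product of $m$ operators (B.9) applied to $\Theta$. By (B.7) and (B.10), the integral of its absolute value is at most
$$K(\kappa\sqrt T)^{-m}(a/T)^{k-m}e^{mb^2{\rm tr}M}\|\Theta\|.\tag{B.11}$$

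*Step 3: Integration by parts along the chain.* Let ${\rm E}'$ integrate over $x_1,\dots,x_p$ only. The density of $R$ given $g$ is $P_\tau={\rm E}'Q_M$, and the law of $g$ does not depend on $\tau$. Write $\|\cdot\|_1$ for the $L^1$ norm over $(R,g)$.

With $D_{tu}=\partial/\partial M_{tu}$, define
$$S_k(i,j)={\rm E}'\sum_{t_0,\dots,t_k}x_{it_0}x_{jt_k}D_{t_0t_1}\cdots D_{t_{k-1}t_k}Q_M,$$
$$C_k={\rm E}'\sum_{t_1,\dots,t_k}D_{t_kt_1}D_{t_1t_2}\cdots D_{t_{k-1}t_k}Q_M.$$
Then $S_k(i,j)=S_k(j,i)$ and
$$\partial_\tau P_\tau=2S_1(p-1,p)+2\tau S_1(p,p).$$
For $i\ge1$, Gaussian integration by parts in $x_i$ gives
$$S_k(i,j)=1_{\{i=j\}}C_k+2\sum_lJ_{il}S_{k+1}(l,j).\tag{B.12}$$
Bounds (B.8) and (B.11) justify both operations in $L^1$.

Apply (B.12) repeatedly to every term with $k\le2p$ and $(i,j)\ne(0,0)$. Because $J$ is tridiagonal, $i+j+k$ never decreases, and it starts at $2p$ or more. So $S_k(0,0)$ cannot appear for $k<2p$. Consequently $\partial_\tau P_\tau$ is a linear combination, with bounded coefficients, of
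$$C_1,\dots,C_{2p},\qquad S_{2p}(0,0),\qquad S_{2p+1}(i,j).$$

The coefficient tensor of $C_k$ has norm $T^{k/2}$. That of $S_k(i,j)$ has norm $\|x_i\|\|x_j\|T^{(k-1)/2}$. By (B.8) and (B.11), a partition with $m$ blocks contributes at most
$$K\kappa^{-m}T^{-(k-m)/2}e^{K_2a}$$
to $\|C_k\|_1$, and $\sqrt T$ times as much to $\|S_k(i,j)\|_1$. Here $K_2$ depends only on $p$, and we take it large enough for Step 4 as well.

By (3), we can choose $K_0$ so that $e^{(K_2+1)a}\le\kappa$. All contributions are then $O(1)$, except those to $S_k$ with $m=k$. Hence
$$\|\partial_\tau P_\tau\|_1\lesssim1+\sqrt T\kappa^{-2p}e^{-a}+\|{\rm E}'\mathcal U_{2p}(\phi)\|_1,\qquad\phi=(\partial q_M)^{\otimes2p}[\Theta_0].\tag{B.13}$$
Here $\Theta_0$ is the tensor of $S_{2p}(0,0)$. It depends only on $g$ and has norm $\delta^2\|g\|^2T^{p-1/2}$.

If $\kappa^2\ge T$, take $\delta=1$. The last term of (B.13) is $\lesssim\sqrt T\kappa^{1-2p}\le1$, so $\|\partial_\tau P_\tau\|_1\lesssim1$.

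*Step 4: The remaining term when $\kappa^2<T$.* Now $a\le K_0^{-1}\log T$. Take $\delta^2=c/(1+a)$ with $c$ small, and split $\phi$ into ${\rm E}'\phi$ and $\phi-{\rm E}'\phi$.

For the first part, (B.9) and the multinomial formula give
$$\|{\rm E}'\phi\|\le(\epsilon b^2)^{2p}\|\Theta_0\|\sum_{j\ge0}\frac{(2pb^2)^j}{j!}\|{\rm E}'M^{\otimes j}\|.$$
Let $\widetilde F$ use the same $g$ and independent copies of $x_1,\dots,x_p$. The entries of $F\widetilde F^\top$ are quadratic Gaussian polynomials with $L^2$ norm $\lesssim\delta^2T+\sqrt T$. By hypercontractivity,
$${\rm E}\|{\rm E}'M^{\otimes j}\|^2={\rm E}\|F\widetilde F^\top\|_{\rm F}^{2j}\le\big[Kj(\delta^2T+\sqrt T)\big]^{2j}.$$
Since $j^j\le e^jj!$, the series has $L^2$ norm at most $\sum_j[Ka(\delta^2+T^{-1/2})]^j$. This is at most 2 for small $c$ and large $K_0$. By (B.7) and (B.10),
$$\|{\rm E}'\mathcal U_{2p}({\rm E}'\phi)\|_1\lesssim\delta^2\sqrt T\kappa^{-2p}.$$

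For the second part, let $\phi_k$ be the degree-$k$ Hermite component of $\phi$ as a function of $(x_1,\dots,x_p)$. Index these $pT$ coordinates by $\nu$, and put $\psi_\nu=\partial_\nu\sum_{k\ge1}\phi_k/k$. Hermite orthogonality gives
$${\rm E}'\sum_\nu\|\psi_\nu\|^2\le{\rm E}'\|\phi\|^2,\qquad{\rm E}'[(\phi-{\rm E}'\phi)h]={\rm E}'\sum_\nu\psi_\nu\,\partial_\nu h$$
for every bounded scalar $h$ with bounded gradient. For fixed rows of $R$, the product of densities in $\mathcal U_{2p}$ is such a function. Therefore
$${\rm E}'\mathcal U_{2p}(\phi-{\rm E}'\phi)={\rm E}'\mathcal U_{2p+1}\Big(\sum_\nu\psi_\nu\otimes\partial_\nu q_M\Big).$$

By (B.9) and the chain rule, the linear map sending the $\nu$th coordinate vector to $\partial_\nu q_M$ has operator norm $\lesssim\epsilon b^2\|X\|_{\rm F}e^{b^2{\rm tr}M}$. Also $\|\phi\|\le(\epsilon b^2e^{b^2{\rm tr}M})^{2p}\|\Theta_0\|$. By (B.8), (B.10) and the Cauchy–Schwarz inequality, the last display has $L^1$ norm
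$$\lesssim(\kappa\sqrt T)^{-2p-1}\,T^{p+1/2}\sqrt T\,e^{K_2a}\le\sqrt T\kappa^{-2p}e^{-a}.$$
As $e^{-a}\lesssim\delta^2$, (B.13) becomes
$$\|\partial_\tau P_\tau\|_1\lesssim1+\delta^2\sqrt T\kappa^{-2p}.\tag{B.14}$$
By Step 3, this also holds when $\kappa^2\ge T$ and $\delta=1$.

*Step 5: Testing.* Take $\tau_0=1$ and $\tau_1=1+c/(1+\delta^2\sqrt T\kappa^{-2p})$. For small $c$, (B.14) bounds the total variation distance between the two mixtures by $1/4$. Under one of them, any estimator errs by at least $|\gamma_g(\tau_1)-\gamma_g(\tau_0)|/2$ with probability at least $3/8$. Each prior puts mass at most $K/s\le1/8$ outside $\mathcal P(s,\lambda)$. By (B.6),
$$\mathcal R\gtrsim\frac{\delta^2}{1+\delta^2\sqrt T\kappa^{-2p}}\asymp\min\{\delta^2,T^{-1/2}\kappa^{2p}\}.$$
The two choices of $\delta$ give the two claims. ∎

### B.4 Proof of Theorem 1

(a) The lower bound is Proposition 3(i). For the upper bound, the zero estimator suffices if $\lambda$ is below a constant. If $a<K'$, then (3) gives $\kappa\lesssim1$, and Proposition 1 suffices.

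Otherwise, run Algorithm 2 on the first two thirds of the dates. On the last third, run Algorithm 1 with assets $\widehat I$ and strength $c_1\lambda\ge1$. Conditional on successful selection, Proposition 1 bounds the risk by $K(T^{-1/2}+\lambda^{-1})$. The estimator is bounded, so failed selection adds $O(1/T)$.

(b) Propositions 1 and 3 give $\min\{\Psi,(1+a)^{-1}\}\lesssim\mathcal R\lesssim\Psi$, and $\mathcal R\asymp1$ if $\kappa^2\ge T$. If $\kappa^2<T$, then (3) gives $a\le\log T$. All the assertions follow. ∎

### B.5 Proof of Theorem 2

*Step 1: The selected portfolios span the factors.* On the selection block, write $R=\beta F+U$ with $F=\gamma\iota^\top+V$, and let $\Delta=\max_{|I|=s}\|U_{[I]}\|$. By Assumptions A.1 and A.2(i), we may work on an event of probability arbitrarily close to one on which
$$\sigma_p(F)\ge\sqrt n/2,\qquad\|F\|\lesssim\sqrt n,\qquad\Delta=o(\varrho\sqrt n).$$
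Under the screening conditions we may also require $\max_i\|R_{[i]}\|\lesssim\sqrt n$.

Let $m_k=\max_{|I|=s}\|(R_{(k)})_{[I]}\|$. For $k\le p$, fewer than $p$ directions have been projected out, so
$$m_k\ge\sigma_p(R_{[I_0]})\ge\sqrt{n\lambda}/2-\Delta\gtrsim\sqrt{n\lambda}.$$

We claim that $l_k\gtrsim m_k$ for $k\le p$. The exhaustive rule gives equality. For screening, let $B$ be a submatrix attaining $m_k$. Since $\sum_j\|BB_{[j]}^\top\|^2\ge\|B\|^4$, some row $j$ satisfies
$$\frac{\|BB_{[j]}^\top\|}{\|B_{[j]}\|}\ge\frac{m_k^2}{\|B\|_{\rm F}}\gtrsim\frac{m_k^2}{\sqrt{ns}}\gtrsim m_k.$$
The candidate generated by this asset has norm at least the left-hand side, which proves the claim. In particular, the algorithm does not stop during the first $p$ steps.

For $k\le p+1$, put $W_k=(w_1,\dots,w_k)$. The $o_j$ are orthonormal, and
$$W_k^\top R=A_k\,{\rm diag}(l_1,\dots,l_k)\,(o_1,\dots,o_k)^\top,$$
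where $A_k$ is unit lower triangular. Its entries satisfy $|w_i^\top R_{(j)}o_j|/l_j\le m_j/l_j\lesssim1$ for $j<i$. Hence $\|A_k^{-1}\|\lesssim1$ and $\sigma_k(W_k^\top R)\gtrsim\min_{j\le k}l_j$.

If step $p+1$ were accepted, this would give
$$\varrho\sqrt n\lesssim\sigma_{p+1}(W_{p+1}^\top R)\le\|W_{p+1}^\top U\|\le\sqrt{p+1}\,\Delta,$$
a contradiction. Thus $\widehat p=p$. The case $k=p$, with $\|W^\top U\|\le\sqrt p\,\Delta$, yields $\sigma_p(W^\top\beta)\gtrsim\sqrt\lambda$.

*Step 2: Expansion.* By Assumption A.3, we may treat $W$ as independent of the estimation block. The estimator is invariant to invertible linear transformations of $x_t$. We can therefore replace $x_t$ by $\gamma+v_t+\varepsilon_t$, where $\varepsilon_t=(W^\top\beta)^{-1}W^\top u_t$. Step 1 and Assumption A.2(ii) give
$$\|\bar\varepsilon\|+\|S_{\varepsilon v}\|+\|S_{z\varepsilon}\|\lesssim_p(T\lambda)^{-1/2},\qquad\|S_{\varepsilon\varepsilon}\|\lesssim_p\lambda^{-1}.$$
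Consequently $S_{xx}^{-1}\bar x=\gamma+O_p(T^{-1/2}+\lambda^{-1})$. Substituting (1),
$$\begin{aligned}S_{gx}S_{xx}^{-1}\bar x-\eta\gamma&=\eta(\bar v+\bar\varepsilon)+(S_{zv}+S_{z\varepsilon}-\eta S_{\varepsilon v}-\eta S_{\varepsilon\varepsilon})S_{xx}^{-1}\bar x\\&=\eta\bar v+n^{-1}ZV^\top\gamma+O_p(\lambda^{-1}+T^{-1}).\end{aligned}$$
Averaging over the two blocks proves the expansion. Assumption A.4 then gives the limit distribution. ∎

### B.6 A Technical Lemma and Its Proof

**Lemma 1.** *Let $x_1,\dots,x_m$ be independent $\mathcal N(0,\mathbb I_n)$ vectors, and let $\sigma_i\in[0,1]$. For every $x>0$,*
$${\rm P}\Big(\Big\|\sum_i\sigma_i(x_ix_i^\top-\mathbb I_n)\Big\|>4\sqrt{mx}+4x\Big)\le2\cdot9^ne^{-x}.$$

*Proof.* For a fixed unit vector $y$, Lemma 1 of Laurent and Massart (2000) gives
$${\rm P}\Big(\Big|\sum_i\sigma_i\big((x_i^\top y)^2-1\big)\Big|>2\sqrt{mx}+2x\Big)\le2e^{-x}.$$
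The unit sphere has a $1/4$-net with at most $9^n$ points. The norm of a symmetric matrix is at most twice its largest absolute quadratic form on this net. A union bound finishes the proof. ∎
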